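# Core-Stability in Federated Learning via a Single Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor shared by several agents is core-stable if no group of them can object to it with a gain that is large relative to the group's size. Chaudhury, Li, Kang, Li and Mehta proved that such a predictor exists whenever the utilities are continuous and every conical combination of them has a convex set of maximizers. Their proof applies Kakutani's theorem to a correspondence, after showing that its graph is closed. We prove the same theorem by applying Brouwer's theorem once, to an explicit map: a projection onto the convex hull of the graph of the utilities. The argument uses no correspondence, no approximation and no passage to a limit. We also derive Brouwer's theorem from the existence theorem, which shows that the one remaining topological ingredient is inherent in the statement.

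## 1 Introduction

In federated learning, agents with different data train one model, and they may disagree about which model is best. Chaudhury et al. [1] proposed settling this disagreement by *core-stability*: no group containing a fraction $s$ of the agents should be able to multiply all its members' utilities by at least $1/s$, and one of them by more. Their main existence theorem [1, Theorem 1] does not assume concave utilities. It needs only continuity, together with convexity of the set of maximizers of each nonnegative weighted sum.

The proof in [1] sends each predictor $\theta$ to the set of maximizers of $z\mapsto\sum_i u_i(z)/u_i(\theta)$. This set can jump as $\theta$ moves, so the proof needs a closed-graph lemma and Kakutani's theorem [2]. The lemma can be shortened considerably, or quoted from Berge's maximum theorem. Kakutani's theorem is then still needed, and its usual proof builds a sequence of continuous approximations, applies Brouwer's theorem to each, and analyzes a limit of the fixed points.

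This leads to two questions. *Is there one explicit continuous map whose fixed points give exactly core-stable predictors? Does the theorem need a fixed point argument at all?*

**Our Contribution.** The answer to both is yes.

- We prove the existence theorem of [1], under the same hypotheses, from Brouwer's theorem and two textbook facts about convex sets (Section 4.1). The idea is to work on the convex hull of the graph of the utilities. There every weighted sum of utilities becomes linear, so one projection step can replace maximization.
- We show that the existence theorem implies Brouwer's theorem (Section 4.2).
- The same proof covers agents with unequal weights (Section 4.3).

## 2 Related Work

**Core-Stability in Social Choice and Learning.** The inequality $\sum_i u_i(z)/u_i(\theta)\le n$ for all $z$ is Kelly's proportional fairness [3]. It is well known to imply core-stability (see [1] and [4, Proposition 1]). We take this last step, and the choice of weights $1/u_i(\theta)$, from [1].

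Maximizing the product of the utilities gives proportional fairness without a fixed point theorem when the utilities are concave [1]. More generally, Ebadian, Freeman and Shah [4, Theorem 2] show this when the set of utility vectors is compact and each convex combination of its points is dominated by one of its points. That elementary argument does not by itself prove the theorem considered here. By Section 4.2, deriving its hypothesis from ours would already prove Brouwer's theorem. The only earlier proof we know of the full theorem is the one in [1].

**Fixed Point Methods.** Our ingredients are classical. Applying Brouwer's theorem to a step followed by a projection is the standard proof of the Hartman–Stampacchia theorem on variational inequalities [5, 6]. Representing lotteries by points of a finite-dimensional convex hull is the moment-space method for separable games [7, 8]. Geanakoplos [9] replaced Kakutani's theorem by Brouwer's for Nash and Walras equilibria, under concavity or quasi-concavity assumptions that are not available here. For a recent account of the approximation proof of Kakutani's theorem, see [10, Section 4.2]. Our converse is in the spirit of Uzawa's for Walrasian equilibrium [11].

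What we add is the observation that, if the projection is made onto the convex hull of the graph, convexity of the sets of maximizers suffices to recover an exact solution.

## 3 Core-Stability in Federated Learning

**Problem Setup.** There are $n$ agents, indexed by $[n]=\{1,\dots,n\}$. They choose a predictor from a nonempty, compact, convex set $P\subseteq\mathbb R^d$, as in [1, Section 4.1].

**Utility Functions of the Agents.** Agent $i$ has a utility function $u_i:P\to(0,\infty)$. In [1] it is a constant minus the agent's expected loss, with the constant chosen to make it positive. We do not use this particular form. Write $u=(u_1,\dots,u_n)$.

**Definition 1 (Core-Stability [1]).** A nonempty set $S\subseteq[n]$ *blocks* $\theta\in P$ with $z\in P$ if
$$\frac{|S|}{n}\,u_i(z)\ge u_i(\theta)\qquad\text{for all } i\in S,$$
and one of these inequalities is strict. A predictor is *core-stable* if it cannot be blocked.

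## 4 Core-Stability from Brouwer's Theorem

### 4.1 Existence of Core-Stable Predictors

We assume the two conditions of [1]:

1. Each $u_i$ is continuous.
2. For every $\alpha\in\mathbb R^n_{\ge0}$, the set $C(\alpha)=\operatorname{argmax}_{z\in P}\,\alpha\cdot u(z)$ is convex.

**Brouwer's Fixed Point Theorem [12].** *Every continuous map from a nonempty compact convex subset of $\mathbb R^m$ to itself has a fixed point.*

We also use two standard facts, whose proofs are recalled in Appendix A. First, the convex hull of a compact subset of $\mathbb R^m$ is compact. Second, the nearest-point projection $\pi$ onto a nonempty compact convex set $K\subseteq\mathbb R^m$ is continuous and satisfies
$$\big(y-\pi(y)\big)\cdot\big(x-\pi(y)\big)\le0\qquad\text{for all } x\in K,\ y\in\mathbb R^m. \tag{1}$$

Let
$$K=\operatorname{conv}\{(z,u(z)):z\in P\}\ \subseteq\ P\times\mathbb R^n,$$
and let $\pi$ be the projection onto $K$. Define $T:K\to K$ by
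$$T(\theta,v)=\pi\big(\theta,\ v+\alpha(\theta)\big),\qquad\text{where}\quad \alpha(\theta)=\Big(\frac1{u_1(\theta)},\dots,\frac1{u_n(\theta)}\Big).$$

**Lemma 1.** *If $(\theta,v)$ is a fixed point of $T$, then $\theta\in C(\alpha(\theta))$.*

*Proof.* Write $\alpha=\alpha(\theta)$. Apply (1) with $y=(\theta,v+\alpha)$ and $x=(z,u(z))$. Since $\pi(y)=(\theta,v)$, this gives
$$\alpha\cdot u(z)\le\alpha\cdot v\qquad\text{for all } z\in P. \tag{2}$$
Write $(\theta,v)=\sum_j\lambda_j\,(z_j,u(z_j))$ as a finite convex combination with all $\lambda_j>0$. The numbers $\alpha\cdot u(z_j)$ are at most $\alpha\cdot v$ and have weighted average $\alpha\cdot v$, so they all equal $\alpha\cdot v$. By (2), every $z_j$ therefore lies in $C(\alpha)$. By Condition 2, so does $\theta=\sum_j\lambda_jz_j$. ∎

**Theorem 1 ([1, Theorem 1]).** *Under Conditions 1 and 2, a core-stable predictor exists.*

*Proof.* Since the $u_i$ are continuous and positive, $K$ is compact and $T$ is continuous. Brouwer's theorem gives a fixed point $(\theta,v)$. By Lemma 1,
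$$\sum_{i\in[n]}\frac{u_i(z)}{u_i(\theta)}=\alpha(\theta)\cdot u(z)\le\alpha(\theta)\cdot u(\theta)=n\qquad\text{for all } z\in P. \tag{3}$$
If $S$ blocked $\theta$ with $z$, the terms with $i\in S$ would already sum to more than $|S|\cdot n/|S|=n$. The other terms are positive, so this contradicts (3). ∎

**Implications.** A point $(\theta,v)\in K$ records the mean predictor and the expected utilities of a lottery over $P$. At a fixed point, the lottery is optimal for the weights $\alpha(\theta)$. Hence every predictor in its support is optimal, and so is their mean. We never need to know how $C(\alpha)$ varies with $\alpha$, which is why both the closed-graph lemma and the approximations behind Kakutani's theorem disappear.

Inequality (3) also shows that, under Conditions 1 and 2, *every* maximizer $\theta^*$ of $\prod_i u_i$ is core-stable. This is stated in [1, Theorem 2] for concave utilities. The argument is the usual one (compare [4, Proposition 1]). The ratios $u_i(\theta^*)/u_i(\theta)$ have geometric mean at least $1$ and, by (3), arithmetic mean at most $1$. They therefore all equal $1$, so $u(\theta^*)=u(\theta)$.

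### 4.2 Core-Stability Implies Brouwer's Theorem

The last remark might suggest that Theorem 1 follows from a first-order optimality condition, as it does for concave utilities. The next result shows that any proof of Theorem 1 is also, with a few more lines, a proof of Brouwer's theorem. It is not used in Section 4.1.

**Theorem 2.** *Brouwer's theorem follows from the statement of Theorem 1 by an elementary argument.*

*Proof.* Let $\Delta=\{\theta\in\mathbb R^n_{\ge0}:\sum_i\theta_i=1\}$, with vertices $e_1,\dots,e_n$, and let $f:\Delta\to\Delta$ be continuous. Suppose first that every $f_i$ is positive. For $\varepsilon>0$, put
$$g_i(\theta)=\frac{\theta_i/f_i(\theta)}{\sum_j\theta_j/f_j(\theta)},\qquad u_i(\theta)=\varepsilon+g_i(\theta).$$
These utilities are continuous and positive on $P=\Delta$. The vector $g(\theta)$ lies in $\Delta$ and has the same support as $\theta$. In particular, $g(e_i)=e_i$. Hence $\alpha\cdot g(\theta)\le\max_j\alpha_j$, with equality exactly when $\theta$ is supported on $\{i:\alpha_i=\max_j\alpha_j\}$. So $C(\alpha)$ is a face of $\Delta$, and Condition 2 holds.

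Theorem 1 gives a core-stable $\theta^\varepsilon$. Since $\{i\}$ does not block it with $e_i$,
$$\varepsilon+g_i(\theta^\varepsilon)\ge\frac{1+\varepsilon}{n}\qquad\text{for all } i.$$
Let $\theta$ be a limit point of $\theta^\varepsilon$ as $\varepsilon\to0$. Then $g_i(\theta)\ge1/n$ for all $i$, so $g_i(\theta)=1/n$ for all $i$. Thus $\theta$ is a multiple of $f(\theta)$. Both lie in $\Delta$, so $\theta=f(\theta)$.

For general $f$, apply this to $(1-\delta)f+\delta\,(1/n,\dots,1/n)$ and take a limit point of the fixed points as $\delta\to0$. Finally, let $f$ be a continuous self-map of any nonempty compact convex set $D\subseteq\mathbb R^m$. Enclose $D$ in a simplex and apply the result to $f\circ\pi$, where $\pi$ is the projection onto $D$. The fixed point lies in $D$, so it is fixed by $f$. ∎

### 4.3 Weighted Core-Stability

Suppose agent $i$ has weight $w_i>0$, and write $w(S)=\sum_{i\in S}w_i$. Weighted core-stability [1] replaces $|S|/n$ in Definition 1 by $w(S)/w([n])$.

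Take $\alpha_i(\theta)=w_i/u_i(\theta)$ in the definition of $T$. Lemma 1 and its proof are unchanged, so a fixed point satisfies
$$\sum_{i\in[n]}w_i\,\frac{u_i(z)}{u_i(\theta)}\le w([n])\qquad\text{for all } z\in P.$$
A blocking set $S$ would contribute more than $w(S)\cdot w([n])/w(S)=w([n])$ to the left side. Hence $\theta$ is weighted core-stable.

## 5 Conclusion

Core-stable predictors can be read off from the fixed points of one projection map on the convex hull of the graph of the utilities. The verification takes the projection inequality and an averaging argument. The only deep ingredient is Brouwer's theorem, which the existence theorem itself implies.

## A Standard Facts Used in Section 4.1

**Convex hulls.** Let $X\subseteq\mathbb R^m$ be compact. By Carathéodory's theorem, every point of $\operatorname{conv}X$ is a convex combination of $m+1$ points of $X$. So $\operatorname{conv}X$ is a continuous image of the product of $X^{m+1}$ and a simplex, and is therefore compact.

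**Projections.** Let $p$ be a point of $K$ nearest to $y$, and let $x\in K$. On $[0,1]$, the function $t\mapsto\|y-p-t(x-p)\|^2$ is minimized at $t=0$. Its derivative there is nonnegative, which gives $(y-p)\cdot(x-p)\le0$. This is (1).

If $p'$ is a point of $K$ nearest to $y'$, add the inequalities $(y-p)\cdot(p'-p)\le0$ and $(y'-p')\cdot(p-p')\le0$ to get
$$\|p-p'\|^2\le(y-y')\cdot(p-p').$$
Hence $\|p-p'\|\le\|y-y'\|$, so the nearest point is unique and depends continuously on $y$.
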